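# Limits of Selective Inference in Propensity Score Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression, randomized selection can have an exponentially small error probability and still leave conditional confidence intervals of length $n^{-1/2}$. We ask whether the same is possible in propensity score analysis. We consider a fixed number $p$ of confounding variables, a known propensity score, Gaussian errors, and functions of Hölder smoothness $s$. Coverage is required given the design and the selected signed model, uniformly over the Hölder class. Suppose that selection must be correct up to a small margin $\Delta$ with probability $1-e^{-L}$, where $1\lesssim L\lesssim n\Delta^2$. For well-separated designs, we prove that the shortest worst-case length, over all selection rules and all intervals, is of order
$$
n^{-1/2}+\frac{L}{n\Delta}\,n^{-2s/p}.
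$$
Exponentially reliable selection and root-$n$ intervals are therefore compatible if and only if $s\ge p/4$. For $L\lesssim n\Delta^2/\log n$, the same rate holds when only the causal effect is smooth and the nuisance regression function is merely bounded. For independently drawn designs with density bounded above and below, the threshold is again $p/4$, and for $s\le1$ we determine the whole trade-off, which has a different form.

## 1 Introduction

Selective inference asks for confidence intervals that remain valid given the outcome of a model selection. Lee et al. (2016) constructed such intervals for the Lasso, and Kivaranovic and Leeb (2021) showed that their expected length is typically infinite. The usual remedy is to randomize the selection (Tian and Taylor 2018). In Gaussian regression with known variance, adding Gaussian noise bounds the length by a multiple of the standard error, whatever the regression function (Kivaranovic and Leeb 2020; Rasines and Young 2023). The probability of a gross selection error remains exponentially small in the sample size.

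Ninomiya, Umezu and Takeuchi (2021) brought selective inference to propensity score analysis. For two treatments, their model can be written as
$$
Y_i=f(x_i)+(T_i-1/2)\,\tau(x_i)+\epsilon_i\qquad(1\le i\le n),\tag{1}
$$
where $T_i$ is the assignment variable, $\tau$ is the conditional average treatment effect, and $f$ is a nuisance function. They apply the Lasso to inverse-probability-weighted outcomes. Their estimand is the least-squares projection of $\tau$ on the selected variables at the observed design points. They avoid modeling $f$, and in their conclusion they expect that randomization can be combined with their method to shorten the intervals.

In this paper, we determine how much any such improvement can achieve when coverage must hold given the design, uniformly over a Hölder class. On well-separated designs, every rule whose error probability at a fixed small margin is exponentially small forces a worst-case length of order at least $n^{-2s/p}$. This covers sample splitting, added noise of any distribution, and rules unrelated to the Lasso. For Lipschitz functions, it excludes root-$n$ intervals as soon as $p\ge5$. We also construct a procedure that attains the bound, together with the whole trade-off between reliability and length.

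The difficulty can be seen in sample splitting. Given that a random half of the sample showed a large effect, that half tends to contain the units with large $\tau(x_i)$. The other half is then no longer representative of the design. The resulting bias depends on the variation of $\tau$, and at the finest scale of the design, variation in $\tau$ cannot be distinguished from variation in $f$. This is a version of the unidentified variance term of Neyman (1923).

Earlier work establishes the validity of particular procedures. Zhao, Small and Ertefaie (2022) treat effect modification with estimated nuisance functions. Tian and Taylor (2018) and Panigrahi (2023) allow certain rare selection events. Bakshi, Dempsey and Panigrahi (2024) obtain bounded intervals for effect moderators by Gaussian randomization, for an estimand averaged over the covariate distribution. We know of no earlier lower bound over all selection rules in terms of smoothness.

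The threshold $p/4$ itself is familiar from variance estimation (Wang et al. 2008; Cai, Levine and Wang 2009) and from missing data with an unknown propensity score (Robins et al. 2017), and we borrow techniques from both. Armstrong and Kolesár (2021) find the threshold $p/2$ for inference given the assignments. In our problem the propensity score is known and the assignments are not conditioned on, so no smoothness would be needed without selection.

Section 2 defines the model and the optimal length. Section 3 derives the lower bound and a procedure that attains it. Section 4 treats an arbitrary bounded $f$ and randomly drawn designs, and Section 5 concludes.

## 2 Preparation

### 2.1 Causal inference model

The design points $x_1,\dots,x_n\in[0,1]^p$ are fixed. We assume that the eigenvalues of $G=n^{-1}\sum_i x_ix_i'$ are at least $c_0$, where $0<c_0<1/2$. In (1), the variables $T_i\sim{\rm Ber}(\pi(x_i))$ and $\epsilon_i\sim{\rm N}(0,1)$ are all independent. The propensity score $\pi$ is known, and $c_0\le\pi\le1-c_0$.

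For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^p$. It bounds the derivatives of order less than $s$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest of them. Except in Section 4.1, we assume $\|\pi\|_s\le1/c_0$ and use the class
$$
\mathcal F=\{(f,\tau):\ \|f\|_s\le1,\ \|\tau\|_s\le1\}.
$$

The weighted outcomes
$$
Z_i=\Big\{\frac{T_i}{\pi(x_i)}-\frac{1-T_i}{1-\pi(x_i)}\Big\}Y_i
$$
are uniformly sub-Gaussian and have means $\tau(x_i)$. Put $\theta=n^{-1}\sum_ix_i\tau(x_i)$. For $M\subset\{1,\dots,p\}$, the estimand of Ninomiya et al. (2021) is $\beta^M=G_{MM}^{-1}\theta_M$.

### 2.2 Selective inference

For $\vartheta\in\mathbb R^p$, let $m(\vartheta)\in\{-1,0,1\}^p$ be the sign vector of
$$
\mathop{\rm argmin}_b\ \{b'Gb/2-\vartheta'b+\lambda|b|_1\}.
$$
We call $m$ a signed model and write $M$ for its support. The inverse-probability-weighted Lasso selects $m(n^{-1}\sum_ix_iZ_i)$, and its noiseless counterpart is $m(\theta)$.

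A *procedure* consists of a signed model $\hat m$ and intervals $\mathcal C_j$ for $j$ in its support. These may be any measurable functions of the data and of auxiliary random variables. We say that the procedure has *accuracy* $(\Delta,L)$ if, throughout $\mathcal F$,
$$
{\rm P}\big(\hat m\notin\{m(\vartheta):|\vartheta-\theta|\le\Delta\}\big)\le e^{-L}.\tag{2}
$$
The inverse-probability-weighted Lasso satisfies (2) with $L$ of order $n\Delta^2$, once this quantity is large. So do the versions that add Gaussian noise of order $n^{-1/2}$ or estimate $\theta$ from a random half of the sample.

Fix $0<\alpha<1/2$. The procedure is *valid with length* $\ell$ if, throughout $\mathcal F$, for every event $\mathcal E=\{\hat m=m\}$ and every $j\in M$,
$$
{\rm P}(\mathcal E\cap\{\beta_j^M\notin\mathcal C_j\})\le\alpha\,{\rm P}(\mathcal E),\qquad
{\rm E}(|\mathcal C_j|1_{\mathcal E})\le\ell\,{\rm P}(\mathcal E).\tag{3}
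$$
As in Lee et al. (2016), coverage is required for every selection outcome, however improbable. Let $\ell^*(\Delta,L)$ be the infimum of $\ell$ over all procedures satisfying (2) and (3).

The letters $c$ and $C$ denote positive constants depending only on $(p,s,\alpha,c_0)$, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants. We put $\gamma=L/(n\Delta)$ and work in the range
$$
0\le\lambda\le c,\qquad 0<\Delta\le c,\qquad C\le L\le cn\Delta^2,\tag{4}
$$
with $c$ small enough and $C$ large enough. In this range, $n$ is large, $\gamma$ is small, and $\Delta\ge n^{-1/2}$.

## 3 Main result

### 3.1 Lower bound for an arbitrary selection event

We first show that short conditional intervals prevent the probability of the conditioning event from changing quickly with the causal effect.

Fix $K\ge1$, on which the constants of this subsection may also depend. Let $|\eta|\le K$ and $a_i=\eta'x_i$. Let an event $\mathcal E$ and an interval $\mathcal C$ satisfy (3) on $\mathcal F$ for the estimand $\beta=\eta'\theta$. Consider a path
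$$
\tau_z(x)=\tau_0(x)+z\,(\eta'x)\chi(x),\qquad 0\le\chi\le1,\qquad \|\tau_z\|_s\le1/2\quad(|z|\le K\Delta).\tag{5}
$$
Only $\chi\equiv1$ is needed before Section 4.2. Suppose that, whenever $\|f\|_s\le1$,
$$
{\rm P}_{f,\tau_{K\Delta}}(\mathcal E)\ge1/2,\qquad {\rm P}_{f,\tau_{-K\Delta}}(\mathcal E)\le e^{-L}.\tag{6}
$$
For $0<r\le n^{-1/p}$, let $I$ be the set of $i$ for which $x_i$ is at distance at least $r$ from every other design point. Put
$$
b_i=a_i\chi(x_i),\qquad N=|\{i\notin I:\chi(x_i)>0\}|.
$$

**Two priors with the same data distribution.** Fix an integer $J\ge2p/s$. Let $\xi$ be a bounded symmetric random variable whose first $J$ moments are those of ${\rm N}(0,1)$. Gauss–Hermite quadrature provides one; this use of moment matching follows Wang et al. (2008).

Take a smooth function $\varphi$ supported in the ball of radius $1/3$, with $\varphi(0)=1$. Put $\varphi_i(x)=\varphi((x-x_i)/r)$ and $\delta=cr^s$. With independent copies $\xi_i$ of $\xi$ and with $\zeta_i\in\{0,1\}$, define
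$$
f=\delta\sum_{i\in I}(1-\zeta_i)\xi_i\varphi_i,\qquad
\tau=\tau_z+2\delta\sum_{i\in I}\zeta_i\xi_i\varphi_i .
$$
The supports are disjoint and each contains one design point. For small $c$, we have $(f,\tau)\in\mathcal F$ and $\delta\le n^{-s/p}$. Under prior 0, all $\zeta_i$ are zero. Under prior 1, they are independent ${\rm Ber}(\chi(x_i))$ variables.

Let $A_i=2T_i-1$ and $y_i=A_iY_i-\tau_z(x_i)/2$. For $i\in I$,
$$
y_i=\delta\{\zeta_i+(1-\zeta_i)A_i\}\xi_i+A_i\epsilon_i .
$$
By symmetry, $y_i$ is independent of $(T_i,\zeta_i)$ and has the density $q$ of $\delta\xi+\epsilon$. For $i\notin I$, it is standard normal and independent of $T_i$. The two priors thus give exactly the same distribution $\bar{\rm P}_z$ to the data, in which we include the auxiliary variables.

The estimands differ. Under prior 0, $\beta$ equals a constant $\beta_z$, whereas under prior 1,
$$
\beta=\beta_z+\frac{2\delta}{n}\sum_{i\in I}a_i\zeta_i\xi_i .
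$$
Put $\kappa=(1-2\alpha)/4$. The inequalities (3) are linear in ${\rm P}$, so they can be integrated over either prior. Moreover, the event $\{\beta_z\in\mathcal C\}$ depends only on the data. Hence, under prior 1 and given $\mathcal E$, with probability at least $1-2\alpha-\kappa=3\kappa$, the interval contains both $\beta_z$ and $\beta$ and has length at most $\ell/\kappa$.

Let $\mu(y)={\rm E}(\xi\mid\delta\xi+\epsilon=y)$. Given the data, the variables $a_i\zeta_i\xi_i$ are independent and bounded, with means $b_i\mu(y_i)$. By Chebyshev's inequality, their sum is within $C\sqrt n$ of its conditional mean with probability at least $1-\kappa$. Therefore
$$
\bar{\rm P}_z\Big(\Big|\sum_{i\in I}b_i\mu(y_i)\Big|\le C\frac{n\ell}{\delta}+C\sqrt n\ \Big|\ \mathcal E\Big)\ge2\kappa.\tag{7}
$$

**From the posterior mean to the score.** Put $\psi=-q'/q$. Tweedie's formula (see Efron 2011) gives $\psi(y)=y-\delta\mu(y)$, and hence $\psi'\le1$. With $u=\delta y$,
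$$
\delta\psi(y)-\mu(y)=u-(1+\delta^2)\,
\frac{{\rm E}\{\xi\exp(u\xi-\delta^2\xi^2/2)\}}{{\rm E}\{\exp(u\xi-\delta^2\xi^2/2)\}} .
$$
The right side is smooth in $(u,\delta)$ and would vanish identically for Gaussian $\xi$. Its Taylor coefficients at the origin of total degree below $J$ involve only the first $J$ moments of $\xi$. It is therefore bounded by $C(|u|+\delta)^J$ for $|u|\le1$. It is also bounded by $C|u|$ everywhere, because the ratio vanishes at $u=0$ and has a bounded derivative in $u$. Since $\delta^{J/2}\le1/n$, we obtain
$$
|\delta\psi(y)-\mu(y)|\le C/n+C\delta^{3/2}y^2\,1\{|y|>\delta^{-1/2}\}.\tag{8}
$$

Let $\Xi=\sum_{i\in I}y_i^21\{|y_i|>\delta^{-1/2}\}$. As $q(y)\le Ce^{-y^2/3}$, we have $\bar{\rm E}_ze^{\Xi/4}\le(1+Ce^{-c/\delta})^n\le2$. Thus, outside an event of probability at most $4e^{-2L}$,
$$
\Xi\le8L,\qquad\Big|\sum_{i\notin I}b_iy_i\Big|\le C\sqrt{NL}.
$$
If $\bar{\rm P}_z(\mathcal E)\ge e^{-L}$, the exceptional event has conditional probability at most $4e^{-L}\le\kappa$. In that case (7) and (8) give $\bar{\rm P}_z(U\le\Lambda\mid\mathcal E)\ge\kappa$, where
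$$
U=\sum_{i\in I}b_i\psi(y_i)+\sum_{i\notin I}b_iy_i,\qquad
\Lambda=C\Big(\frac{n\ell}{\delta^2}+\frac{\sqrt n}{\delta}+\delta^{1/2}L+\sqrt{NL}\Big).
$$

**Moving along the path.** Replacing $z$ by $z-h$, with $h>0$, replaces $y_i$ by $y_i+hb_i/2$ in the likelihood. Since $\psi'\le1$,
$$
\log\frac{d\bar{\rm P}_{z-h}}{d\bar{\rm P}_z}\ge-\frac h2U-Cnh^2 .
$$
Integrating over $\mathcal E\cap\{U\le\Lambda\}$ shows that, if $\bar{\rm P}_z(\mathcal E)\ge e^{-L}$,
$$
\bar{\rm P}_{z-h}(\mathcal E)\ge\kappa\exp(-h\Lambda/2-Cnh^2)\,\bar{\rm P}_z(\mathcal E).\tag{9}
$$

Divide $[-K\Delta,K\Delta]$ into $\lceil\sqrt n\Delta\rceil$ equal steps, so that $nh^2\le C$. Under prior 0, (6) shows that $\bar{\rm P}_z(\mathcal E)$ is at least $1/2$ at the upper end and at most $e^{-L}$ at the lower end. Apply (9) from the upper end until the probability first becomes at most $e^{-L}$. Taking logarithms gives
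$$
L\le C\Delta\Big(\frac{n\ell}{\delta^2}+\frac{\sqrt n}{\delta}+\delta^{1/2}L+\sqrt{NL}\Big).
$$
The third term can be absorbed into the left side because $\delta$ is small. So can the fourth if $N\le cL/\Delta^2$. What remains is $\gamma\delta^2\le C(\ell+\delta n^{-1/2})$, and we have proved the following.

**Theorem 1.** *Assume (4). Let $\mathcal E$ be any event satisfying (6) along a path (5), and let $0<r\le n^{-1/p}$ be such that $N\le cL/\Delta^2$. If an interval for $\eta'\theta$ satisfies (3) on $\mathcal F$, then*
$$
\ell+n^{-1/2}\ge c\,\frac{L}{n\Delta}\,r^{2s}.
$$

The selection rule enters this bound only through the two probabilities in (6).

### 3.2 Randomized selection

For the upper bound, we select $\hat m=m(S+\omega)$, where $S$ estimates $\theta$ and $\omega$ is independent noise. As in Tian and Taylor (2018), the noise has a Lipschitz log-density. Its coordinates are independent, with density proportional to $e^{-H}$, where
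$$
H(w)=C_1L\big(\sqrt{1+w^2/\Delta^2}-1\big).
$$
Thus $|H'|\le C_1L/\Delta$ and $0\le H''\le C_1L/\Delta^2$. Since $H$ is convex and $H(0)=0$, it is superadditive on $[0,\infty)$, which gives ${\rm P}(|\omega_j|>w)\le e^{-H(w)}$. We choose $C_1$ so that ${\rm P}(|\omega|>\Delta/2)\le e^{-L}/2$. Accuracy (2) then follows from
$$
{\rm P}(|S-\theta|>\Delta/2)\le e^{-L}/2.\tag{10}
$$

Next we describe the conditional distribution given $S+\omega=\vartheta$. Suppose that $S$ has all exponential moments. For $t$ in the cube $\mathcal T=[-C_1L/\Delta,C_1L/\Delta]^p$, let ${\rm Q}_t$ be the distribution of all variables other than $\omega$, reweighted in proportion to $e^{t'S}$. Write $S_t$ for the mean of $S$ under ${\rm Q}_t$, and put $\mathbf H(w)=\sum_jH(w_j)$.

The continuous map $t\mapsto\nabla\mathbf H(\vartheta-S_t)$ sends $\mathcal T$ into itself, so it has a fixed point by Brouwer's theorem. At this point,
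$$
\mathbf H(\vartheta-S)=\mathbf H(\vartheta-S_t)-t'(S-S_t)+\mathcal R,\qquad
0\le\mathcal R\le\frac{C_1L}{2\Delta^2}|S-S_t|^2 .
$$
By Bayes' formula, the conditional distribution has density $e^{-\mathcal R}/{\rm E}_{{\rm Q}_t}e^{-\mathcal R}$ with respect to ${\rm Q}_t$. By Jensen's inequality, this density is at most $\exp({\rm E}_{{\rm Q}_t}\mathcal R)$. We record the consequence.

**Lemma 1.** *Suppose that ${\rm E}_{{\rm Q}_t}|S-S_t|^2\le C\Delta^2/L$ for all $t\in\mathcal T$. Then every nonnegative statistic $W$ not involving $\omega$ satisfies*
$$
{\rm E}(W\mid S+\omega)\le C\sup_{t\in\mathcal T}{\rm E}_{{\rm Q}_t}W .
$$

We now draw independent $B_i\sim{\rm Ber}(1/2)$ and take
$$
S=\frac2n\sum_iB_ix_iZ_i .
$$
Sub-Gaussian concentration and (4) give (10).

Fix $t\in\mathcal T$ and put $u(x)=2t'x/n$, so that $\|u\|_s\le C\gamma$. Under ${\rm Q}_t$, the units are independent and the $B_iZ_i$ have bounded variances, so Lemma 1 applies. Given $B_i=0$, the variable $Z_i$ keeps its original distribution. The odds of $B_i=1$ become $g(x_i)={\rm E}e^{u(x_i)Z_i}$, where
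$$
g=\pi\exp\Big\{\frac{u(f+\tau/2)}{\pi}+\frac{u^2}{2\pi^2}\Big\}
+(1-\pi)\exp\Big\{-\frac{u(f-\tau/2)}{1-\pi}+\frac{u^2}{2(1-\pi)^2}\Big\}.
$$

Let $\rho=(g-1)/(g+1)$, $\nu=(1-\rho)\tau$ and $V_i=2(1-B_i)Z_i$. The function $\rho$ is $u$ times a smooth function of $(u,\pi,f,\tau)$. Hence
$$
{\rm E}_{{\rm Q}_t}(2B_i-1)=\rho(x_i),\quad {\rm E}_{{\rm Q}_t}V_i=\nu(x_i),\quad
\|\rho\|_s\le C\gamma,\quad\|\nu\|_s\le C.\tag{11}
$$
Selection has thus turned the held-out half into a sample with unknown but smooth inclusion probabilities.

### 3.3 Bias correction

We estimate $\theta$ through the expansion
$$
\theta=\sum_{k\ge0}\theta^{(k)},\qquad\theta^{(k)}=\frac1n\sum_ix_i\,\nu(x_i)\rho(x_i)^k .
$$
Each factor is estimated from separate observations, an idea used in higher-order influence functions and double cross-fitting (Robins et al. 2017; Newey and Robins 2018). The construction below works on every design.

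All moments in this subsection are taken under ${\rm Q}_t$. We may assume $s\le p/4$, since otherwise we can replace $s$ by $p/4$ without changing the claimed rate. The term $\theta^{(0)}$ has the unbiased estimator $\hat\theta^{(0)}=n^{-1}\sum_ix_iV_i$, with mean squared error at most $C/n$.

**Allocation of the observations.** Let $\phi(x)\in\mathbb R^D$ be the vector of monomials of degree less than $s$. Any finite set of design points has a subset of at most $D$ points whose vectors $\phi$ represent all the others with coefficients in $[-1,1]$. To see this, choose among the vectors a basis of their span with maximal absolute determinant, and apply Cramer's rule. Such a subset is called a *spanner* (Awerbuch and Kleinberg 2008).

Fix $k\ge1$ and put $R=16D(k+1)$. Start with a pool containing all indices. While the pool has size $n'\ge4RD$, perform the following round.

1. Partition $[0,1]^p$ into $\lfloor\{n'/(4RD)\}^{1/p}\rfloor^p$ equal cubes. Their side is at most $C(k/n')^{1/p}$.
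2. In each cube, form as many disjoint blocks of $2RD$ pool members as possible. At most $n'/2$ members are left over in total.
3. In each block, set aside $R$ spanners in succession, each for the points still remaining in the block. Call the other points of the block *served*, and delete only these from the pool.

Each round serves at least a quarter of the pool, so the pool sizes decrease geometrically. Fewer than $4RD\le Ck$ points are never served. Let $h_i$ be the side of the cube in which $i$ is served. Because $2s<p$,
$$
\sum_{i\ {\rm served}}h_i^{2s}\le C\sum_{\rm rounds}n'(k/n')^{2s/p}\le Cn(k/n)^{2s/p}.\tag{12}
$$

A served point $i$ has $R$ representations $\phi(x_i)=\sum_jw_j\phi(x_j)$, on disjoint spanners not containing $i$. By Taylor's theorem, each of them satisfies, for every function $F$,
$$
\Big|\sum_jw_jF(x_j)-F(x_i)\Big|\le C\|F\|_sh_i^s.\tag{13}
$$

**The estimator.** Divide these representations into $k+1$ groups of $16D$. Let $\hat v_0$ be the average of $\sum_jw_jV_j$ over the first group. Let $\hat v_1,\dots,\hat v_k$ be the averages of $\sum_jw_j(2B_j-1)$ over the other groups. These variables are independent of each other and of $(B_i,V_i)$.

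For $l\ge1$, the variance of $\hat v_l$ is at most $1/16$, and its mean is at most $D\sup|\rho|\le1/4$ in absolute value. Its $L_2$ norm is therefore at most $1/2$. The $L_2$ norm of $\hat v_0$ is at most $C$.

Let $\Phi(v)=v_0v_1\cdots v_k$ and $O_i=(V_i,2B_i-1,\dots,2B_i-1)'$. Define
$$
\Pi_i=\Phi(\hat v)+\nabla\Phi(\hat v)'(O_i-\hat v),\qquad
\hat\theta^{(k)}=\frac1n\sum_{i\ {\rm served}}x_i\Pi_i .
$$
Since $\Pi_i=\nabla\Phi(\hat v)'O_i-k\Phi(\hat v)$, each of its terms is a product of independent factors. Its $L_2$ norm is thus at most $Ck2^{-k}$.

Within a round, different blocks are independent and have size at most $Ck$. The contribution of a round to $\hat\theta^{(k)}$ therefore has standard deviation at most $Ck2^{-k}\sqrt{kn'}/n$. By Minkowski's inequality over the rounds, $\hat\theta^{(k)}$ has standard deviation at most $Ck^{3/2}2^{-k}n^{-1/2}$.

For the bias, put $\bar v={\rm E}\hat v$ and $v={\rm E}O_i$. Independence gives
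$$
{\rm E}\Pi_i=\Phi(\bar v)+\nabla\Phi(\bar v)'(v-\bar v),
$$
which is the first-order Taylor approximation to $\Phi(v)=\nu(x_i)\rho(x_i)^k$. By (11) and (13),
$$
|\bar v_0-v_0|\le Ch_i^s,\qquad|\bar v_l-v_l|\le C\gamma h_i^s\quad(l\ge1).
$$
The Hessian of $\Phi$ has zero diagonal, so every term of the Taylor remainder contains a difference with $l\ge1$. Consequently,
$$
|{\rm E}\Pi_i-\nu(x_i)\rho(x_i)^k|\le Ck^22^{-k}\gamma h_i^{2s}.
$$
The points never served add a bias of at most $Ck2^{-k}/n$. Together with (12), these bounds yield
$$
\{{\rm E}|\hat\theta^{(k)}-\theta^{(k)}|^2\}^{1/2}\le Ck^32^{-k}\,(n^{-1/2}+\gamma n^{-2s/p}).
$$

Put $\hat\theta=\sum_{k\ge0}\hat\theta^{(k)}$. This is a finite sum, since no point is served when $4RD>n$, and it does not depend on $t$. Summing the bounds over $k$, then applying Lemma 1 and Chebyshev's inequality, we reach the upper bound.

**Theorem 2.** *Under the assumptions of Section 2.1 and (4), the rule $\hat m=m(S+\omega)$ has accuracy $(\Delta,L)$, and throughout $\mathcal F$,*
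$$
{\rm E}(|\hat\theta-\theta|^2\mid S+\omega)\le C(n^{-1/2}+\gamma n^{-2s/p})^2 .
$$
*Intervals of length $C(n^{-1/2}+\gamma n^{-2s/p})$ centered at the coordinates of $G_{MM}^{-1}\hat\theta_M$ therefore satisfy (3).*

### 3.4 Optimal length

It remains to apply Theorem 1 to an arbitrary procedure satisfying (2) and (3). Let $\mathbf 1$ be the vector of ones and $\mathbf e_1$ the first unit vector. By the Karush–Kuhn–Tucker conditions, $m(\vartheta)=\mathbf 1$ exactly when all coordinates of $G^{-1}(\vartheta-\lambda\mathbf 1)$ are positive.

Take $\mathcal E=\{\hat m=\mathbf 1\}$ and $\eta=G^{-1}\mathbf e_1$. Then $\eta'\theta$ is the first coefficient of the full model, $\eta_1\ge1$, and $|\eta|\le1/c_0$. In (5), take $\chi\equiv1$, $K=3/c_0$, and
$$
\tau_0(x)=x'\{\lambda G^{-1}\mathbf 1+K'\Delta(\mathbf 1-\mathbf e_1)\},\qquad K'=(2K+3)/c_0 .
$$
By (4), $\|\tau_z\|_s\le1/4$ for $|z|\le2K\Delta$. The corresponding value $\theta_z$ of $\theta$ satisfies
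$$
G^{-1}(\theta_z-\lambda\mathbf 1)=K'\Delta(\mathbf 1-\mathbf e_1)+z\eta .
$$
Moving $\theta_z$ by $2\Delta$ changes each coordinate of this vector by at most $2\Delta/c_0$. Thus, whenever $|\vartheta-\theta_z|\le2\Delta$,
$$
m(\vartheta)=\mathbf 1\ \text{ if }K\Delta\le z\le2K\Delta,\qquad
m(\vartheta)\ne\mathbf 1\ \text{ if }z=-K\Delta.\tag{14}
$$
Hence (2) implies (6).

We also need the parametric bound. Take $f=0$ and the two values $z=K\Delta$ and $z=K\Delta+cn^{-1/2}$. The estimands differ by at least $cn^{-1/2}$. For small $c$, Pinsker's inequality bounds the total variation distance between the two distributions by $\kappa$. By (2), (3) and (14), under the first distribution, $\mathcal E$ occurs and $\mathcal C_1$ covers both estimands with probability at least $1-2\alpha-2e^{-L}-\kappa\ge\kappa$. Therefore
$$
\ell^*(\Delta,L)\ge cn^{-1/2}.\tag{15}
$$

Finally, if all design points are at least $r=c_0n^{-1/p}$ apart, as on a regular grid, then $N=0$. Theorem 1, (15) and Theorem 2 now give our main result.

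**Theorem 3.** *Under the assumptions of Section 2.1 and (4), suppose that $|x_i-x_j|\ge c_0n^{-1/p}$ for all $i\ne j$. Then*
$$
\ell^*(\Delta,L)\asymp\frac1{\sqrt n}+\frac{L}{n\Delta}\,n^{-2s/p}.
$$

In particular, for fixed $\Delta$ and $L\asymp n$, root-$n$ length is attainable if and only if $s\ge p/4$. Below this threshold, the largest exponent compatible with root-$n$ length is of order $n^{1/2+2s/p}$.

**Remark.** If $\Delta\le c\lambda$, the theorem also holds when (2) and (3) refer to the model without its signs. The Lasso solution $b$ is Lipschitz in $\vartheta$ and vanishes at $\lambda\mathbf 1$. Within distance $C\Delta$ of that point, $\vartheta-Gb$ has positive coordinates, so no coefficient is negative. Hence (14) also describes when the full model is selected, and the lower bound is unchanged. The upper bound holds given $S+\omega$ and needs no change.

## 4 Extension

### 4.1 Case of an arbitrary bounded nuisance function

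A main attraction of propensity score analysis is that $f$ need not be modeled. We therefore replace $\mathcal F$ by
$$
\mathcal F'=\{(f,\tau):\ \sup|f|\le1,\ \|\tau\|_s\le1\}
$$
and drop the smoothness of $\pi$. The lower bounds remain valid, since $\mathcal F\subset\mathcal F'$ and they did not use that smoothness. The upper bound needs a change, because $g$ now inherits the roughness of $f$ and $\pi$.

We remove this dependence by randomized rounding to one bit, a device used in locally private estimation (Duchi, Jordan and Wainwright 2018). Let $K_n=C\sqrt{\log n}$. Draw $\tilde Z_i\in\{-K_n,K_n\}$ with conditional mean equal to $Z_i$ truncated to $[-K_n,K_n]$. For large $C$, we have $|{\rm E}\tilde Z_i-\tau(x_i)|\le n^{-2}$. The distribution of $\tilde Z_i$ is determined by this mean.

Select with $S=2n^{-1}\sum_iB_ix_i\tilde Z_i$, and compute $\hat\theta$ from the unrounded $V_i$ as before. Suppose that $L\le cn\Delta^2/\log n$. Hoeffding's inequality gives (10). Lemma 1 applies because ${\rm E}_{{\rm Q}_t}|S-S_t|^2\le CK_n^2/n$.

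Under ${\rm Q}_t$, the odds of $B_i=1$ are $\tilde g(x_i)\{1+O(n^{-2})\}$, where
$$
\tilde g=\cosh(K_nu)+\tau\,\frac{\sinh(K_nu)}{K_n}.
$$
Since $\gamma K_n^2\le1$,
$$
\|\tilde g-1\|_s\le C(\gamma^2K_n^2+\gamma)\le C\gamma .
$$
Replacing the odds by exactly $\tilde g(x_i)$ changes the joint distribution of the pairs $(B_i,V_i)$ by a bounded likelihood ratio. For the resulting product distribution, (11) holds with $\rho=(\tilde g-1)/(\tilde g+1)$. Section 3.3 used only (11), independence and bounded variances, so it applies unchanged.

**Theorem 4.** *Assume (4) and $L\le cn\Delta^2/\log n$. Then Theorem 2, with the modified $S$, and Theorem 3 hold for the class $\mathcal F'$ and any known propensity score with $c_0\le\pi\le1-c_0$.*

In this range, an arbitrary bounded $f$ costs no more, up to constants, than one as smooth as $\tau$.

### 4.2 Case of randomly drawn confounding variables

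We return to $\mathcal F$ and a smooth $\pi$. Let the $x_i$ be drawn independently from a density with values in $[c_0,1/c_0]$. Requirements (2) and (3) are still imposed given the design, so $\ell^*$ is now random.

Fix $\varepsilon>0$, on which the constants may depend. Below, "with high probability" means with probability at least $1-\varepsilon/4$. The eigenvalues of $G$ are at least $c_0/24$ with high probability, so Theorem 2 and (15) apply. A random design contains unusually close pairs, and we show that a selection rule can profit from them. Put
$$
N^*=\min\{n,\ \max(L/\Delta^2,\ \Delta^{-p/s})\}.
$$

**Lower bound.** The expected number of indices outside $I$ is at most $Cn^2r^p$. Take $r^p=cL/(n\Delta)^2$ and $\chi\equiv1$. By Markov's inequality, the condition on $N$ in Theorem 1 holds with high probability. With (15), this gives, for every $s>0$,
$$
\ell^*\ge c\big[n^{-1/2}+\gamma\{L/(n\Delta)^2\}^{2s/p}\big].\tag{16}
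$$

For $s\le1$, we also use a path that leaves $\tau$ unchanged at the close pairs. Take $r^p=c_2\min(n,\Delta^{-p/s})/n^2$ and
$$
\chi(x)=\min\Big\{1,\ \min_{i\notin I}\frac{|x-x_i|^s}{C_2\Delta}\Big\}.
$$
Then $N=0$. The Hölder constant of $\chi$ is at most $1/(C_2\Delta)$, so (5) holds for large $C_2$, with $\tau_0$ and $\eta$ as in Section 3.4.

If $\chi(x_i)<1$, then either $i\notin I$, or $x_i$ is within $(C_2\Delta)^{1/s}$ of one of two other points that are less than $r$ apart. The probability of this is at most
$$
Cnr^p+Cn^2r^p(C_2\Delta)^{p/s}\le Cc_2 .
$$
For small $c_2$, the fraction of such indices is, with high probability, so small that $\theta_z$ differs by at most $\Delta$ from its value for $\chi\equiv1$. Then (14) and (2) still imply (6). Theorem 1 and (16) together give
$$
\ell^*\ge c\{n^{-1/2}+\gamma(N^*/n^2)^{2s/p}\}.
$$

**Upper bound for $s\le1$.** Theorem 2 already matches this bound if $s>p/4$ or $N^*\ge cn$. Otherwise, put $n_0=\lceil C_3N^*\rceil\le n/2$, with $C_3$ large.

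The Hilbert curve $\Gamma:[0,1]\to[0,1]^p$ preserves Lebesgue measure, is one-to-one outside a null set, and is Hölder continuous with exponent $1/p$ (see He and Owen 2016). Sort the design points by $\Gamma^{-1}(x_i)$ and cut the list into $n_0$ consecutive groups, with sizes $n_l\asymp n/n_0$ and $n_l\ge2$. The $p$-th powers of the group diameters sum to at most $C$.

In group $l$, choose the adjacent pair with the smallest gap $d_l$ in $[0,1]$. The minimum of $k$ specified spacings of a uniform sample of size $n$ has mean $1/\{k(n+1)\}$. Since $\Gamma^{-1}(x_i)$ has density at least $c_0$, it follows that ${\rm E}d_l\le Cn_0/n^2$. Hence, with high probability,
$$
\frac1{n_0}\sum_ld_l\le\frac{Cn_0}{n^2}.\tag{17}
$$

In each pair, a fair coin assigns one member $i_l$ to selection and the other member $j_l$ to inference. Let $w_l$ be $n^{-1}$ times the sum of the $x_i$ in group $l$, so that $|w_l|\le C/n_0$. Use
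$$
S=\sum_lw_lZ_{i_l},\qquad
\hat\theta=\frac1n\Big(\sum_{i\ {\rm unpaired}}x_iZ_i+2\sum_lx_{j_l}Z_{j_l}\Big).
$$
The bound on the diameters and Jensen's inequality give $|{\rm E}S-\theta|\le Cn_0^{-s/p}\le\Delta/4$. Since $n_0\ge C_3L/\Delta^2$, sub-Gaussian concentration gives (10).

For $t\in\mathcal T$, put $u_l=t'w_l$. Then $|u_l|\le Cn\gamma/n_0\le C$. The variance of $S$ under ${\rm Q}_t$ is therefore at most $C/n_0$, and Lemma 1 applies.

Under ${\rm Q}_t$, the pairs and the unpaired units remain independent, so $\hat\theta$ has variance at most $C/n$. In a pair $\{i,j\}$ from group $l$, unit $i$ is assigned to selection with probability
$$
\frac{{\rm E}e^{u_lZ_i}}{{\rm E}e^{u_lZ_i}+{\rm E}e^{u_lZ_j}}=\frac12+O(|u_l|\,|x_i-x_j|^s),
$$
and the other unit keeps its original distribution. Also, $|x_i\tau(x_i)-x_j\tau(x_j)|\le C|x_i-x_j|^s$. By Jensen's inequality and (17), the bias of $\hat\theta$ is thus at most
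$$
\frac Cn\sum_l|u_l|\,d_l^{2s/p}\le C\gamma\,(n_0/n^2)^{2s/p}.
$$
Lemma 1 and Chebyshev's inequality now give intervals of the required length, which completes the proof of our last result.

**Theorem 5.** *Let the design be drawn independently from a density with values in $[c_0,1/c_0]$, and assume (4). If $s\le1$, then with probability at least $1-\varepsilon$,*
$$
\ell^*(\Delta,L)\asymp\frac1{\sqrt n}+\frac{L}{n\Delta}\Big(\frac{N^*}{n^2}\Big)^{2s/p}.
$$
*For every $s>0$, the bounds (16) and Theorem 2 hold with probability at least $1-\varepsilon$, and they match when $L\asymp n\Delta^2$.*

For fixed $\Delta$, $s\le1$ and $s<p/4$, the largest exponent compatible with root-$n$ length is now of order $n^{(p+8s)/(2p+4s)}$. This is larger than on a grid, but still of smaller order than $n$.

## 5 Conclusion

We determined how far a change of selection rule or interval can shorten selective confidence intervals for the estimand of Ninomiya et al. (2021), with two treatments, fixed dimension and a known propensity score. On separated designs and on independently drawn designs, exponentially reliable selection is compatible with uniformly valid root-$n$ intervals exactly when $s\ge p/4$. With a logarithmic loss in the largest exponent, smoothness is needed only for the causal effect.

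The lower bounds concern coverage given the design and for every selection outcome, including improbable ones. They do not apply to estimands averaged over the covariate distribution or to false coverage rate control, and they do not contradict the asymptotic coverage results of Ninomiya et al. (2021). Our procedures use the value of $s$, their constants are not optimized, and we have not studied them numerically. It remains open whether the logarithm in Theorem 4 is necessary, and what the full trade-off is for random designs when $s>1$.
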